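# Portfolio optimization under changing allocation constraints: when all investors agree on the order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in which order an investor would like to meet given allocation constraints. The market passes through Black–Scholes regimes, each with closed convex constraints that contain the origin and permit a positive excess return. The interest rate is constant and there are no contributions or withdrawals. Investors have non-decreasing, not necessarily concave utility and may face bounds on terminal wealth. We give a necessary and sufficient condition for all of them to weakly prefer one order of two regimes, for all durations and up to an arbitrarily small amount of initial wealth. For volatility caps in a fixed market, it follows that the rising schedule is the best and the falling schedule the worst among all adapted schedules that spend the same time at each level. Every falling schedule is also dominated by the constant cap with the same root mean square. For concave utility and positive, finite wealth bounds, the method yields the value in closed form for a family of bounded constraint sets, and explicit two-sided bounds for every constant cap.

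**Keywords** Dynamic portfolio optimization · Allocation constraints · Terminal wealth constraints · Non-concave utility · Rearrangement inequality · Non-linear semigroups

**Mathematics Subject Classification** 91G10 · 93E20 · 47H20

## 1 Introduction

The subject of this paper is expected utility maximization over a finite horizon when the permitted allocations change over time and terminal wealth has to lie between two bounds. The market is a succession of Black–Scholes regimes, each with its own drift, volatility and convex allocation constraints. Portfolios are self-financing and the interest rate is constant. The utility is only required to be non-decreasing.

The unconstrained problem originates with Merton (1969). Carpenter (2000) and Reichlin (2013) treat non-concave utility by concavification, and Browne (1999) maximizes the probability of reaching a goal. Bounds on terminal wealth in complete markets were studied by Tepla (2001) and Donnelly et al. (2015). For convex allocation constraints, Cvitanić and Karatzas (1992) introduced auxiliary markets.

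Escobar-Anel et al. (2022) combined these ingredients. They obtain explicit solutions when the constraints form a cone, because the dual HJB equation is then linear (see also Bian et al. 2011). Their Remark 5.8 leaves open the non-linear case, which includes leverage limits. This case is known to behave differently. A limit affects the allocation even when it does not bind (Grossman and Vila 1992). Under bounded constraints concavification can fail, and Dai et al. (2022) resort to viscosity solutions and numerical schemes.

The non-linearity has a consequence that the standard solvable cases do not reveal. Under cone constraints, and for power utility without wealth bounds under any constraints, the value does not depend on the order in which given regimes occur. In general it does. This order is often fixed by a regulator or a mandate, without knowledge of the investor's preferences. We therefore ask when one order is best for everybody. Here and below, preference is weak and allows an arbitrarily small addition to initial wealth; for concave utility no addition is needed. We contribute by:

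- Characterizing the pairs of regimes for which all investors prefer the same order, whatever the durations (Theorem 4.2). The condition is that the ratio of the variances chosen in the two regimes by power utility investors is monotone in risk aversion. Negative risk aversion is included, and bounded constraints must precede unbounded ones. There is a corresponding characterization for concave utility.
- Proving that, for regimes ordered in this way, sorting them is optimal among all adapted schedules with the same durations (Theorem 4.4). The reverse order is the worst, provided the constraints are bounded or are reviewed at finitely many dates. Between a sorted and a reverse-sorted schedule, power utility investors decide for everybody (Theorem 4.5).
- Deducing an index rule for caps on volatility, or on the weight of a single risky asset. In a fixed market the tightest cap should come first (Corollaries 5.1 and 5.2).
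- Giving, for concave utility and positive, finite wealth bounds, a closed-form value for a family of non-conic constraints and explicit bounds for all constant caps (Section 5.3).

The closest result known to us is due to Song (2014). He shows that two non-degenerate one-dimensional $G$-heat semigroups commute if and only if their variance intervals are proportional. He does not obtain an inequality between the two orders. Like his proof, our necessity argument uses a separable solution of the non-linear equation. Dybvig (1988) measures the cost of poor diversification over time, but for given strategies and not for constraints within which the investor optimizes. That flexibility gains value from information is a classical idea (Jones and Ostroy 1984), and so are index rules obtained by exchanging neighbours (Smith 1956). Our value operators follow the construction of Nisio (1976); see also Nendel and Röckner (2021).

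Section 2 sets up the problem and Section 3 develops the value operators. Section 4 contains the main theorems, Section 5 applies them, and Section 6 concludes. The longer proofs are collected in Appendix A.

## 2 The portfolio optimization problem with a schedule of constraints

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},Q)$ satisfying the usual conditions. The filtration may be larger than the one generated by $W$. After discounting wealth and rescaling the utility and the bounds, we take the interest rate to be zero.

A *regime* $R=(\mu,\sigma,K)$ consists of excess returns $\mu\in\mathbb R^d$, an invertible volatility matrix $\sigma$ and allocation constraints $K\subset\mathbb R^d$. We always assume the following.

**Assumption 2.1** $K$ is closed and convex, $0\in K$, and $\mu^\top\pi>0$ for some $\pi\in K$.

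A *schedule* $\mathbf R=(\mu(t),\sigma(t),K(t))_{t\le T}$ is a progressively measurable process with values in a finite set of regimes. It is *simple* if there are deterministic dates $0=t_0<\dots<t_k=T$ such that it is constant and $\mathcal F_{t_j}$-measurable on each $(t_j,t_{j+1}]$.

A *portfolio* is a progressively measurable $\pi$ with $\pi(t)\in K(t)$ and $\int_0^T\|\pi\|^2dt<\infty$ a.s. Its wealth process solves
$$dV=V\big(\mu^\top\pi\,dt+\pi^\top\sigma\,dW\big),\qquad V(0)=v>0,$$
and we write $X=\log V$. By Assumption 2.1, the class of wealth processes is closed under convex combinations, stopping and the addition of cash. By Girsanov's theorem, all of them are supermartingales under one measure $\tilde Q$ that is equivalent to $Q$ on $\mathcal F_T$.

An *investor* is a triple $(U,B_1,B_2)$ with $0\le B_1<B_2\le\infty$ and $U:(0,\infty)\to\mathbb R$ non-decreasing. We call the investor *concave* if $U$ is concave. For $B_1<v<B_2$ the problem is
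$$(\mathbf P)\qquad \Phi_{\mathbf R}(v)=\sup\big\{\mathbb E[U(V(T))]\ \big|\ V(0)=v,\ B_1\le V(T)\le B_2\big\}.$$
An expectation is $-\infty$ if the negative part is not integrable. We do not need the supremum to be attained.

**Definition 2.2** $\mathbf R$ *dominates* $\tilde{\mathbf R}$, written $\mathbf R\succeq\tilde{\mathbf R}$, if $\Phi_{\mathbf R}(v')\ge\Phi_{\tilde{\mathbf R}}(v)$ for all investors and all $B_1<v<v'<B_2$. We write $\mathbf R\succeq_c\tilde{\mathbf R}$ if this holds for all concave investors.

**Remark 2.3** Dominance says that no investor would pay a positive amount to switch from $\mathbf R$ to $\tilde{\mathbf R}$. Adding cash and stopping at $B_2$ shows that $\Phi_{\mathbf R}$ is non-decreasing. Hence one can take $v'=v$ for all but countably many $v$. If $U$ is concave, then so is $\Phi_{\mathbf R}$, and one can take $v'=v$ for all $v$.

To each regime we attach the function
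$$h(\rho)=\sup_{\pi\in K}\Big(\mu^\top\pi-\frac\rho2\|\sigma^\top\pi\|^2\Big),\qquad\rho\in\mathbb R. \tag{2.1}$$
It is convex, lower semicontinuous, non-increasing and strictly positive, and it tends to $0$ as $\rho\to\infty$. Let $J(h)$ be the interior of the set on which it is finite. Then $J(h)=\mathbb R$ if $K$ is bounded, and $J(h)=(0,\infty)$ otherwise. On $J(h)$ the supremum is attained and the right derivative $h'$ is negative. For $\rho>0$, the variance of the maximizer is $-2h'(\rho)$.

Let $h^+$ equal $h$ on $[0,\infty)$ and $\infty$ on $(-\infty,0)$. A *rate function* is a finite linear combination, with positive coefficients, of functions of the form $h$ or $h^+$. For a deterministic schedule that spends time $T_i$ in the regime $R_i$, we put $H_{\mathbf R}=\sum_iT_ih_i$.

**Lemma 2.4** *Let $\mathbf R$ be deterministic and piecewise constant. Let $U(x)=x^{1-\rho}/(1-\rho)$ with $\rho\in\mathbb R\setminus\{1\}$, $B_1=0$ and $B_2=\infty$. Then $\Phi_{\mathbf R}(v)=U(ve^{H_{\mathbf R}(\rho)})$.*

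**Proof** This is classical. Portfolios that are constant in each regime give "$\ge$". If $H_{\mathbf R}(\rho)<\infty$, Itô's formula shows that $U\big(V(t)\exp\int_t^Th_{\mathbf R(s)}(\rho)\,ds\big)$ is a local supermartingale. For $\rho<1$ it is non-negative, which gives "$\le$". For $\rho>1$ it becomes bounded when $V$ is replaced by the wealth process $V+\varepsilon$, and we let $\varepsilon\downarrow0$. $\square$

These investors are therefore indifferent to the order of the regimes. We will see that they nevertheless determine the order which all other investors prefer.

**Definition 2.5** For rate functions, $G\trianglelefteq H$ means that $J(H)\subset J(G)$ and $G'/H'$ is non-decreasing on $J(H)$. For regimes, $R_1\trianglelefteq R_2$ means $h_1\trianglelefteq h_2$, and we then call $R_2$ *more flexible*. We write $R_1\trianglelefteq_cR_2$ if $h_1^+\trianglelefteq h_2^+$.

The ratio condition holds if and only if $G$ is a concave function of $H$ on $J(H)$. The relation $\trianglelefteq$ is transitive and is not affected by positive factors. If $F\trianglelefteq H$ and $G\trianglelefteq H$, then $F+G\trianglelefteq H$.

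## 3 The value operators

### 3.1 Construction

Let $\mathcal C$ be the set of bounded, non-decreasing Lipschitz functions on $\mathbb R$. Let $\mathcal C_c$ consist of those $f\in\mathcal C$ for which $f\circ\log$ is concave.

Throughout, $\ell$ denotes an affine function $\ell(\rho)=m-\rho q/2$ with $q\ge0$. With $\xi$ standard normal, put
$$P_\ell f(x)=\mathbb E\big[f(x+m-q/2+\sqrt q\,\xi)\big].$$
Then $P_\ell P_{\tilde\ell}=P_{\ell+\tilde\ell}$, and a constant $\ell\equiv c$ gives the translation by $c$.

Let $H:\mathbb R\to(-\infty,\infty]$ be proper, convex, lower semicontinuous and non-increasing. It is the supremum of its affine minorants $\ell$. For $f\in\mathcal C$ define
$$N[H]f=\sup_{\ell\le H}P_\ell f,\qquad S[H]f=\sup N[t_1H]\cdots N[t_kH]f,$$
where the second supremum runs over all $k$ and all $t_j>0$ with $\sum t_j=1$. We let $S[0\cdot H]$ be the identity.

These operators are monotone and positively homogeneous, and they commute with translations. They map $\mathcal C$ into itself and preserve bounds and Lipschitz constants. Inequalities between operators are understood pointwise on $\mathcal C$.

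**Lemma 3.1** *If $C$ is a convex set of functions $\ell$ with pointwise supremum $H$, then $N[H]=\sup_{\ell\in C}P_\ell$.*

**Proof** Identify $\ell$ with $(m,q)$. The closure $\bar C$ of $C-[0,\infty)\times\{0\}$ is the hypograph of a proper, upper semicontinuous concave function $M(q)$. By the Fenchel–Moreau theorem, $M(q)=\inf_\rho(H(\rho)+\rho q/2)$. Hence every $\ell\le H$ belongs to $\bar C$. Finally, $P_\ell f(x)$ is continuous in $(m,q)$ and non-decreasing in $m$. $\square$

**Lemma 3.2** *If $G\le H$, then $S[G]\le S[H]$. Moreover, for $c\in\mathbb R$ and $a,b>0$,*
$$S[H+c]=P_c\,S[H],\qquad S[aH]\,S[bH]=S[(a+b)H].$$

**Proof** The first two statements follow from the definition. Splitting $\ell\le(a+b)H$ proportionally gives $N[(a+b)H]\le N[aH]N[bH]$. The products that define $S$ therefore increase when the partition is refined.

It follows that $S[(a+b)H]f$ is the supremum of $N_1N_2f$, where $N_1$ and $N_2$ range over the products for $aH$ and $bH$. The functions $N_2f$ are uniformly Lipschitz and directed upwards, so some sequence of them increases pointwise to $S[bH]f$. By monotone convergence, each $N_1$ commutes with this limit. $\square$

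### 3.2 Connection with the portfolio problem

**Lemma 3.3** *Suppose that a regime with function $h$ is in force on $(t,t+\tau]$, and let $f\in\mathcal C$.*

*(i) Every portfolio satisfies $\mathbb E[f(X(t+\tau))\mid\mathcal F_t]\le S[\tau h]f(X(t))$.*

*(ii) For every $\varepsilon>0$, some portfolio on $(t,t+\tau]$ attains this bound up to $\varepsilon$, almost surely.*

*(iii) If $f\in\mathcal C_c$, then $S[\tau h]f=S[\tau h^+]f\in\mathcal C_c$.*

**Proof** (i) Holding a constant $\pi\in K$ for a time $\Delta$ acts as $P_\ell$ with
$$\ell(\rho)=\Delta\big(\mu^\top\pi-\rho\|\sigma^\top\pi\|^2/2\big)\le\Delta h(\rho).$$
Successive conditioning proves the claim for simple portfolios. Any portfolio is a limit of simple processes in $L^2(dt)$, in probability. Projecting these onto $K$ preserves the convergence, and the terminal values of $X$ then converge in probability.

(ii) Deterministic piecewise constant portfolios on an interval of length $\Delta$ realize the convex hull of the above functions $\ell$. By Lemma 3.1 they approximate $N[\Delta h]g(x)$ for each $g\in\mathcal C$ and each $x$. Since $g$ is Lipschitz, it suffices to choose such a portfolio for the points $x$ of a fine countable grid, and to use it on the corresponding cell.

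Concatenation approximates every product in the definition of $S[\tau h]f$. The partition is chosen in the same way, according to the cell that contains $X(t)$.

(iii) By (i) and (ii), $S[\tau h]f\circ\log$ is a value function. It is concave because wealth processes can be mixed.

For $g\in\mathcal C_c$, Jensen's inequality shows that $P_\ell g$ is non-increasing in $q$. The functions $\ell(\rho)-\rho\tilde q/2$ with $\ell\le\Delta h$ and $\tilde q\ge0$ form a convex set with supremum $\Delta h^+$. By Lemma 3.1,
$$N[\Delta h^+]g=N[\Delta h]g\le S[\Delta h]g.$$
Iterating along a partition gives $S[\tau h^+]f\le S[\tau h]f$. The converse holds because $h\le h^+$. $\square$

Write $\Phi^f_{\mathbf R}(v)=\sup\mathbb E[f(X(T))]$ for the value without bounds on wealth. If $\mathbf R$ runs through $R_1,\dots,R_n$ in this order, with durations $T_1,\dots,T_n$, then Lemma 3.3 gives
$$\Phi^f_{\mathbf R}(v)=S[T_1h_1]\cdots S[T_nh_n]f(\log v). \tag{3.1}$$
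The next lemma restores general utilities and the bounds on wealth.

**Lemma 3.4** *Let $Y$ be a positive random variable with $\mathbb E[f(\log Y)]\le\Phi^f_{\mathbf R}(v)$ for all $f\in\mathcal C$. Then $\mathbb E[U(Y)]\le\Phi_{\mathbf R}(v')$ for every investor with $B_1\le Y\le B_2$ and all $v'$ with $B_1<v<v'<B_2$.*

*Consequently, $\mathbf R\succeq\tilde{\mathbf R}$ if and only if $\Phi^f_{\mathbf R}\ge\Phi^f_{\tilde{\mathbf R}}$ for all $f\in\mathcal C$. Both statements also hold with $\mathcal C_c$, concave investors and $\succeq_c$.*

**Proof** See Appendix A. $\square$

## 4 The order of allocation constraints

### 4.1 Two regimes

**Proposition 4.1** (Exchange Inequality) *If $G\trianglelefteq H$ are rate functions, then*
$$S[H]\,S[G]\ \le\ S[G+H]\ \le\ S[G]\,S[H].$$

**Proof** *Step 1.* We claim that every rate function $F\trianglelefteq H$ satisfies
$$H=\sup\{\kappa F+c\mid\kappa>0,\ c\in\mathbb R,\ \kappa F+c\le H\}. \tag{4.1}$$
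Fix $\rho_0\in J(H)$ and put $\kappa=H'(\rho_0)/F'(\rho_0)$. On $J(H)$, the right derivative of $H-\kappa F$ is $F'\cdot(H'/F'-\kappa)$. It is non-positive to the left of $\rho_0$ and non-negative to the right. So there is a $c$ with $\kappa F+c\le H$ on $J(H)$ and equality at $\rho_0$. This proves (4.1) if $J(H)=\mathbb R$.

Let $J(H)=(0,\infty)$. The inequality $\kappa F+c\le H$ extends to $\rho=0$ by right-continuity, and it is trivial for $\rho<0$. The right side of (4.1) is non-increasing, so (4.1) also holds at $0$. For $\rho<0$ it is clear if $J(F)=(0,\infty)$. If $J(F)=\mathbb R$, use $\kappa(F-F(0))\le H$ and let $\kappa\to\infty$.

*Step 2.* Consider the set of all $\ell$ such that $\ell\le\kappa F+c\le H$ for some $\kappa>0$ and $c\in\mathbb R$. It is convex, and its supremum is $H$ by (4.1). For such an $\ell$, Lemma 3.2 yields
$$P_\ell\,S[F]\le S[\kappa F+c]\,S[F]=S[(1+\kappa)F+c]=S[F]\,S[\kappa F+c].$$
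The third term is at most $S[F+H]$, and the fourth is at most $S[F]S[H]$. By Lemma 3.1,
$$N[H]\,S[F]\le S[F+H],\qquad N[H]\,S[F]\le S[F]\,S[H]. \tag{4.2}$$

Fix a partition $t_1,\dots,t_k$, and apply (4.2) with $t_jH$ in place of $H$, for $j=k,\dots,1$. In the first inequality take $F=G+(t_{j+1}+\dots+t_k)H$, and in the second take $F=G$. The supremum over partitions gives
$$S[H]\,S[G]\le S[G+H],\qquad S[H]\,S[G]\le S[G]\,S[H]. \tag{4.3}$$

*Step 3.* The sums $\ell+\tilde\ell$ with $\ell\le tG$ and $\tilde\ell\le tH$ form a convex set with supremum $t(G+H)$. Hence $N[t(G+H)]\le S[tG]S[tH]$, and
$$N[t_1(G+H)]\cdots N[t_k(G+H)]\le S[t_1G]\,S[t_1H]\cdots S[t_kG]\,S[t_kH].$$
By the second inequality in (4.3), moving the factors $S[t_jG]$ to the left can only increase the right side. The result is $S[G]S[H]$. $\square$

Given regimes $R_1,R_2$ and durations $T_1,T_2$, let $\mathbf R_{12}$ be the schedule with $R_1$ for a time $T_1$, followed by $R_2$ for a time $T_2$. Let $\mathbf R_{21}$ consist of the same two periods in the opposite order.

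**Theorem 4.2** (Optimal Order of Two Regimes) *The following conditions are equivalent:*

*(A) $\mathbf R_{12}\succeq\mathbf R_{21}$ for all $T_1,T_2>0$.*

*(B) $R_1\trianglelefteq R_2$.*

*The same equivalence holds with $\succeq_c$ and $\trianglelefteq_c$. Both orders dominate each other for all durations if and only if $h_2$ is a constant multiple of $h_1$.*

**Proof** (B) implies (A) by (3.1), Proposition 4.1 and Lemma 3.4. In the concave version, Lemma 3.3(iii) allows us to replace $h_i$ by $h_i^+$. The converse is proved in Appendix A.

Finally, $h_1\trianglelefteq h_2$ and $h_2\trianglelefteq h_1$ together mean that the sets $J(h_i)$ agree and $h_1'/h_2'$ is constant. Since both functions vanish at infinity, this is proportionality. $\square$

**Remark 4.3** Formula (4.1) explains the theorem. The more flexible regime amounts to the less flexible one, together with the right to run the market clock at a speed $\kappa$ for a fee $-c$. This right is worth more if it can be exercised later, with more information.

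Auxiliary markets are an instance of the same relation, read in the other direction. With $\delta(\lambda)=-\inf_{\pi\in K}\lambda^\top\pi$, Fenchel duality gives
$$h(\rho)=\inf_{\lambda\in\mathbb R^d}\Big(\delta(\lambda)+\frac1{2\rho}\|\sigma^{-1}(\mu+\lambda)\|^2\Big),\qquad\rho>0.$$
This is the minimization in equation (5.2) of Escobar-Anel et al. (2022). It shows that $h$ is concave in $1/\rho$. For a cone, $h$ is a multiple of $1/\rho$. Thus a regime with cone constraints is more flexible than any other regime, and any two such regimes can be exchanged.

### 4.2 General schedules

**Theorem 4.4** (Rearrangement Theorem) *Let $R_1\trianglelefteq\dots\trianglelefteq R_n$, and let $T_1,\dots,T_n>0$ have sum $T$. Let $\mathbf R^\uparrow$ run through $R_1,\dots,R_n$ with these durations, and let $\mathbf R^\downarrow$ do so in reverse. Let $\mathbf R$ be any schedule that almost surely spends the time $T_i$ in $R_i$, for each $i$. Then:*

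*(i) $\mathbf R^\uparrow\succeq\mathbf R$.*

*(ii) $\mathbf R\succeq\mathbf R^\downarrow$, provided that $\mathbf R$ is simple or all $K_i$ are bounded.*

*The same holds with $\trianglelefteq_c$ and $\succeq_c$.*

**Proof** See Appendix A. $\square$

The schedule in (i) may depend on the investor's own performance. An investor who is free to decide when to use the more flexible regimes can do no better than to save them for the end.

We call schedules of the forms $\mathbf R^\uparrow$ and $\mathbf R^\downarrow$ *rising* and *falling*. A constant schedule is both. In the next theorem the two schedules may be built from different regimes.

**Theorem 4.5** (Power Utility Test) *Let $\mathbf R$ be rising and $\tilde{\mathbf R}$ be falling, with the same horizon. Then $\mathbf R\succeq\tilde{\mathbf R}$ if and only if $H_{\mathbf R}\ge H_{\tilde{\mathbf R}}$ on $\mathbb R$.*

*If the schedules are rising and falling with respect to $\trianglelefteq_c$, then $\mathbf R\succeq_c\tilde{\mathbf R}$ if and only if $H_{\mathbf R}\ge H_{\tilde{\mathbf R}}$ on $(0,\infty)$.*

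**Proof** Necessity follows from Lemma 2.4, and at $\rho=1$ by continuity.

If $H_1\trianglelefteq\dots\trianglelefteq H_n$, then $H_1+\dots+H_{j-1}\trianglelefteq H_j$ for each $j$. Induction with Proposition 4.1 gives
$$S[H_n]\cdots S[H_1]\le S[H_1+\dots+H_n]\le S[H_1]\cdots S[H_n].$$
Together with (3.1), this yields
$$\Phi^f_{\tilde{\mathbf R}}(v)\le S[H_{\tilde{\mathbf R}}]f(\log v)\le S[H_{\mathbf R}]f(\log v)\le\Phi^f_{\mathbf R}(v),$$
and Lemma 3.4 applies. For the concave version, replace each $h$ by $h^+$. $\square$

## 5 Explicit constraints

### 5.1 Caps

Let $C\subset\mathbb R^d$ be a closed convex cone and let $L\in(0,\infty]$. A *cap* is a regime with
$$K=\{\pi\in C\mid\|\sigma^\top\pi\|\le L\}.$$
Let $\theta>0$ be the largest Sharpe ratio available in $C$, and call $k=\theta/L$ the *index* of the cap. For one risky asset whose weight is restricted to $[0,\bar\pi]$, the index is $k=\mu/(\sigma^2\bar\pi)$.

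**Corollary 5.1** (Index Rule) *Two caps, possibly with different $\mu$, $\sigma$ and $C$, satisfy $R_1\trianglelefteq R_2$ if and only if $k_1\ge k_2$. The same is true for $\trianglelefteq_c$. In particular, Theorem 4.4 applies to every finite family of caps, arranged by decreasing index.*

**Proof** We have $h(\rho)=\sup_{0\le s\le L}(\theta s-\rho s^2/2)$. Hence $-2h'(\rho)=\theta^2/\max(\rho,k)^2$ on $J(h)$. The ratio $\max(\rho,k_2)/\max(\rho,k_1)$ is non-decreasing if $k_1\ge k_2$. Otherwise it is strictly decreasing on $(k_1,k_2)$. $\square$

Now fix $\mu$, $\sigma$ and $C$, and let the level be a progressively measurable process $L(t)$ with values in a compact subset of $(0,\infty)$. Problem $(\mathbf P)$, Definition 2.2 and Lemma 3.4 carry over verbatim.

**Corollary 5.2** *Suppose that the image of Lebesgue measure on $[0,T]$ under $t\mapsto L(t)$ is deterministic. Let $L^\uparrow$ and $L^\downarrow$ be the non-decreasing and the non-increasing function with this image. Let $\bar L$ be the constant cap $(T^{-1}\int_0^TL^2dt)^{1/2}$. Then*
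$$L^\uparrow\succeq L\succeq L^\downarrow\qquad\text{and}\qquad\bar L\succeq L^\downarrow.$$

**Proof** Round $L$, $L^\uparrow$ and $L^\downarrow$ down to multiples of $2^{-j}$, for large $j$. Theorem 4.4 applies to the rounded schedules.

The function $h(\rho)=\max_{0\le q\le L^2}(\theta\sqrt q-\rho q/2)$ is concave and non-decreasing in $L^2$. By Jensen's inequality and Theorem 4.5, $\bar L$ dominates the rounded version of $L^\downarrow$.

If $L_j$ is the rounded version of $L$, every portfolio $\pi$ for $L$ is the uniform limit of the portfolios $\pi L_j/L$. So the values $\Phi^f$ converge as $j\to\infty$, and Lemma 3.4 completes the proof. $\square$

**Remark 5.3** For general constraints, the criterion is flexibility and not size. Let $d=2$, $\sigma=I$ and $\mu=(1,1)^\top$.

By Remark 4.3, the set $[0,\infty)\times[0,1]$ should come before its subset $[0,\infty)\times\{0\}$. For $[0,1]\times[0,4]$ and its subset $\{0\}\times[0,2]$, the ratio of the derivatives $h'$ equals $17/4$, $5/4$ and $2$ at $\rho=1/4$, $1/2$ and $1$. By Theorem 4.2, neither order of these two sets is preferred by all concave investors for all durations.

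### 5.2 The cost of the wrong order

**Example 5.4** (Reaching a Goal) Let $K_1$ be bounded and $K_2$ unbounded. Let $U=\mathbf 1_{[1,\infty)}$, $B_1=0$, $B_2=1$, $T_1=t$ and $T_2=s\le1$. For fixed $v\in(0,1)$ and $t\downarrow0$, uniformly in $s$,
$$\Phi_{\mathbf R_{12}}(v)\ge v+v\,h_1(0)\,t+o(t).$$
On the other hand, there is a constant $c_0$ such that, for every $\varepsilon>0$, all sufficiently small $t$ and all $v\in(0,1)$,
$$\Phi_{\mathbf R_{21}}(v)\le(1+\varepsilon t)\,v+c_0\sqrt s.$$

**Proof** See Appendix A. $\square$

Take $s=t^3$. If the bounded regime comes first, the investor collects its largest expected return. If it comes last, it is worthless to first order in $t$. For small $t$, the wrong order remains worse even if both of its periods are lengthened by any fixed factor.

### 5.3 Closed forms beyond cones

In this subsection the regime is constant and $0<B_1<B_2<\infty$. The utility $U$ is concave, and strictly increasing on $[B_1,B_2]$.

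For $\theta,b>0$ put $p=1+b$ and $Z=\exp(-\theta\sqrt T\xi-\theta^2T/2)$, and define
$$x(z)=\operatorname*{argmax}_{B_1\le x\le B_2}\big(U(x)-zx^p\big),\qquad\Psi_{\theta,b}(v)=\mathbb E\big[U(x(yZ))\big],$$
where $y>0$ solves $\mathbb E[Z\,x(yZ)^p]=v^p$.

Theorem 3.5 of Escobar-Anel et al. (2022) states that, for concave utility and no allocation constraints, the optimal terminal wealth is the maximizer of the capped Legendre–Fenchel transformation, evaluated at a multiple of the pricing kernel. Thus $\Psi_{\theta,b}(v)$ is the value of the investor $(U(\,\cdot^{1/p}),B_1^p,B_2^p)$ with initial wealth $v^p$, in an unconstrained one-asset market with Sharpe ratio $\theta$.

**Theorem 5.5** *(i) If $h(\rho)\ge\theta^2/(2(\rho+b))$ for all $\rho>0$, then $\Phi\ge\Psi_{\theta,b}$.*

*(ii) If $h(\rho)\le\theta^2/(2(\rho+b))$ for all $\rho>-b$, then $\Phi\le\Psi_{\theta,b}$.*

**Proof** Let $H_b(\rho)=T\theta^2/(2(\rho+b))$ for $\rho>-b$, and $H_b=\infty$ elsewhere. Then $H_0$ belongs to the unconstrained market. We have $\ell\le tH_b$ if and only if $m+bq/2\le\theta\sqrt{tTq}$.

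The map $(m,q)\mapsto(p(m+bq/2),\,p^2q)$ takes this set onto the corresponding set for $tH_0$. It multiplies both $m-q/2$ and $\sqrt q$ by $p$. With $f_p=f(\cdot/p)$, it follows that
$$S[H_b]f(x)=S[H_0]f_p(px).$$

(i) Let $D\in[B_1^p,B_2^p]$ be a terminal wealth in the unconstrained market, starting from $v^p$. For $f\in\mathcal C_c$,
$$\mathbb E[f(\log D^{1/p})]\le S[H_b]f(\log v)\le S[Th^+]f(\log v)=\Phi^f(v).$$
Apply Lemma 3.4 to $Y=D^{1/p}$.

(ii) For any wealth process starting from $v$ and any $f\in\mathcal C$,
$$\mathbb E[f_p(\log V(T)^p)]\le S[Th]f(\log v)\le S[H_0]f_p(\log v^p).$$
Apply Lemma 3.4 to $Y=V(T)^p$ in the unconstrained market.

In both cases, Remark 2.3 allows $v'=v$. $\square$

**Example 5.6** (An Exactly Solvable Bounded Constraint) Let $d=2$, $\sigma=I$ and $\mu=(\theta,0)^\top$. Let $K$ be the half cardioid
$$K=\big\{(s\cos\phi,\,s\sin\phi)\ \big|\ 0\le\phi\le\pi,\ 0\le s\le a(\phi)\big\},\qquad a(\phi)=\tfrac{2\theta}b(1-\cos\phi).$$
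Then $\Phi=\Psi_{\theta,b}$.

**Proof** The gauge $s/a(\phi)$ is convex on the open upper half plane, because $a^2+2a'^2-aa''=\frac{6\theta}b\,a\ge0$. So $K$ is convex.

On $K$, the excess return is at most $\theta s-bs^2/2$. Equality holds on the boundary curve, along which $s$ runs through $[0,4\theta/b]$. This interval contains the maximizer $\theta/(\rho+b)$ for every $\rho>0$. Both parts of Theorem 5.5 therefore apply. $\square$

**Example 5.7** (Bounds for a Cap) For a cap with Sharpe ratio $\theta$ and level $L<\infty$,
$$\Psi_{\theta,b}\le\Phi\le\Psi_{5\theta/4,\,b},\qquad b=\theta/(2L).$$

**Proof** For all $s\ge0$ we have $\theta s-bs^2/2\le\theta\min(s,L)$, which gives the hypothesis of Theorem 5.5(i). For $0\le s\le L$ we have $\theta s\le\frac54\theta s-bs^2/2$, which gives that of Theorem 5.5(ii) with $5\theta/4$ in place of $\theta$. $\square$

## 6 Conclusion

Beyond cones, the order of allocation constraints matters. A single monotonicity condition decides whether all investors agree on that order, regardless of their utility, their bounds on wealth and the durations. For caps in a fixed market they always agree, and they prefer the tight cap first.

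The comparison is weak, and we have not determined for which investors it is strict. It also relies on self-financing portfolios. Future contributions are a standard reason for lowering the equity share with age (Cairns et al. 2006), and our results do not cover them.

## Appendix A

**Proof of Lemma 3.4** Let $a<\mathbb E[U(Y)]$ and $\varepsilon=(v'-v)/3$. By monotone convergence, there is a finite $\bar B\in(B_1,B_2]$ with $\mathbb E[U(Y\wedge\bar B)]>a$. For $x\ge0$ define
$$u(x)=\frac1\varepsilon\int_\varepsilon^{2\varepsilon}U\big((x+y)\wedge\bar B\big)\,dy,\qquad u_n(x)=u(x)-n(B_1-x)^+.$$
Then $U(x\wedge\bar B)\le u(x)\le U((x+2\varepsilon)\wedge\bar B)$ for $x>0$. The function $u_n\circ\exp$ belongs to $\mathcal C$, and to $\mathcal C_c$ if $U$ is concave.

Since $\mathbb E[u_n(Y)]>a$, there is a wealth process $V_n$ starting from $v$ with $\mathbb E[u_n(V_n(T))]>a$. Hence $\mathbb E[u(V_n(T))]>a$. As $u$ is bounded, the bounded variables $(B_1-V_n(T))^+$ tend to $0$ in probability.

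Let $\tau_n$ be the first time at which $V_n\le B_1-\varepsilon$. By the supermartingale property,
$$\varepsilon\,\tilde Q(\tau_n\le T)\le\mathbb E_{\tilde Q}[(B_1-V_n(T))^+]\to0,$$
and so $Q(\tau_n\le T)\to0$.

Let $\hat V_n$ be the process $V_n(\cdot\wedge\tau_n)+3\varepsilon$, stopped when it reaches $B_2$. It is a wealth process starting from $v'$, with values in $[B_1+2\varepsilon,B_2]$. On $\{\tau_n>T\}$ we have $U(\hat V_n(T))\ge u(V_n(T))$. On the complement, $U(\hat V_n(T))\ge U(B_1+2\varepsilon)$. Letting $n\to\infty$ gives $\Phi_{\mathbf R}(v')\ge a$.

The "if" part of the second statement follows by taking for $Y$ a terminal wealth under $\tilde{\mathbf R}$. For the "only if" part, use the investor $(f\circ\log,0,\infty)$ and the continuity of $\Phi^f_{\mathbf R}$ in $v$. $\square$

In the next two proofs, $\mathcal L_i^\pi$ denotes the generator of $X$ under a constant portfolio $\pi$ in the regime $R_i$. For $\varphi\in C^2$ with $\varphi'>0$, put $\rho_\varphi=1-\varphi''/\varphi'$. This is the relative risk aversion of $\varphi\circ\log$, and
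$$\mathcal L_i^\pi\varphi=\varphi'\Big(\mu_i^\top\pi-\frac{\rho_\varphi}2\|\sigma_i^\top\pi\|^2\Big),\qquad\sup_{\pi\in K_i}\mathcal L_i^\pi\varphi=\varphi'\,h_i(\rho_\varphi). \tag{A.1}$$

**Proof of Example 5.4** *Lower bound.* In $R_1$, hold a portfolio with excess return $h_1(0)$ and stop at wealth $1$. This gives $\mathbb E[V(t)]=v+vh_1(0)t+o(t)$.

In $R_2$, hold constant portfolios $\pi_n\in K_2$ with $\|\pi_n\|\to\infty$, again stopping at $1$. Measured in units of its quadratic variation, $X$ is a Brownian motion whose drift tends to $-1/2$ and whose running time tends to infinity. The conditional probability of reaching $1$ therefore tends to $V(t)$.

*Upper bound.* Choose $k\ge2$ with $h_1(k-1)<\varepsilon$, and let
$$f(x)=\frac k{k-1+e^{-kx}}.$$
Then $\mathbf 1_{[0,\infty)}\le f\le2$, $f(0)=f'(0)=1$ and $\rho_f(0)=k-1$. Also $0<f'\le kf$ and $|f''|\le kf'$. By the inequality of arithmetic and geometric means, $e^{-x}f(x)<1$ for $x\ne0$. Moreover, $e^{-x}f(x)\to0$ as $|x|\to\infty$.

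The function $f'h_1(\rho_f)/f$ is bounded and continuous, and it is less than $\varepsilon$ at $0$. Choose $\eta>0$ and $\chi\in C^2$, constant outside a compact set, such that
$$\chi\ge f'h_1(\rho_f)/f+\eta\quad\text{on }\mathbb R,\qquad\chi\le\varepsilon\quad\text{near }0.$$
As $K_1$ is bounded, $\mathcal L_1^\pi(f\chi)$ is at most a constant multiple of $f$, uniformly in $\pi$. Hence $\mathcal L_1^\pi(f+tf\chi)\le f\chi$ for all small $t$ and all $\pi\in K_1$. Itô's formula and the bounds on $e^{-x}f(x)$ give, for small $t$,
$$S[th_1]f(x)\le f(x)\big(1+t\chi(x)\big)\le(1+\varepsilon t)\,e^x.$$
Thus $\Phi_{\mathbf R_{21}}(v)\le\sup\mathbb E[\min(2,(1+\varepsilon t)V(s))]$. Under $\tilde Q$ this expectation is at most $(1+\varepsilon t)v$. The total variation distance between $Q$ and $\tilde Q$ on $\mathcal F_s$ is $O(\sqrt s)$, which completes the proof. $\square$

**Proof of Theorem 4.2, (A) $\Rightarrow$ (B)** By (3.1) and Lemma 3.4, (A) means that
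$$S[th_2]\,S[sh_1]f\le S[sh_1]\,S[th_2]f\qquad\text{for all }s,t>0 \tag{A.2}$$
and all $f\in\mathcal C$. In the concave version it means the same for all $f\in\mathcal C_c$.

In the general version, Example 5.4 with the indices exchanged rules out that $K_1$ is unbounded and $K_2$ is bounded. So $J:=J(h_2)\subset J(h_1)$. In the concave version put $J:=(0,\infty)$.

Suppose that $h_1$ is not a concave function of $h_2$ on $J$. Then there are $\rho_a<\rho_m<\rho_b$ in $J$, and constants $\kappa>0$ and $c$, such that
$$h_1-\kappa h_2-c\quad\text{vanishes at $\rho_a$ and $\rho_b$, and is negative at $\rho_m$.} \tag{A.3}$$

*Step 1: a utility on which $R_2$ acts simply.* Pick $\rho_-<\min(\rho_a,1)$ and $\rho_+>\rho_b$ in $J$. Pick $\beta>0$ with $(\rho-1)h_2(\rho)<\beta$ on $[\rho_-,\rho_+]$, and put $p_\pm=h_2(\rho_\pm)/\beta$, so that $p_+<p_-$. For $p>0$ define
$$\varrho(p)=h_2^{-1}\big(\beta\min(p,p_-)\big)+A\,(p_+-p)^+,\qquad F(p)=(\varrho(p)-1)\,p-1.$$
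The function $F$ is locally Lipschitz, and it is negative on $[p_+,\infty)$. We take $A$ so large that $F(p_+/2)>0$, and we let $p_*$ be the largest zero of $F$.

The solution of $p'=F(p)$ with $p(0)=p_-$ exists on $\mathbb R$ and is strictly decreasing. It tends to $p_*$ at $+\infty$ and grows exponentially at $-\infty$. Put
$$f(x)=-\exp\Big(-\int_{-\infty}^x\frac{dy}{p(y)}\Big).$$
Then $f'=-f/p>0$ and $\rho_f=1+(1+p')/p=\varrho(p)$. So $\rho_f$ takes values in a compact subset of $J$, and $f$, $f'$, $f''$ are bounded. Hence $f\in\mathcal C$, and $f\in\mathcal C_c$ in the concave version.

Since $h_2(\varrho(p))\le\beta p$, we obtain
$$f'h_2(\rho_f)\le-\beta f,\qquad\text{with equality on }I_0=\{x\mid p_+<p(x)<p_-\}. \tag{A.4}$$
On the open interval $I_0$, the function $\rho_f$ increases from $\rho_-$ to $\rho_+$.

By (A.1) and Itô's formula, $S[th_2]f\le e^{-\beta t}f$. Put $g_s=S[sh_1]f$. Then (A.2) and positive homogeneity give
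$$S[th_2]\,g_s\le e^{-\beta t}g_s\qquad\text{for all }s,t>0. \tag{A.5}$$

*Step 2: expansion of $g_s$.* Let $\zeta=f'h_1(\rho_f)$, which is bounded and continuous. We claim that, for each $x$,
$$g_s(x)=f(x)+s\,\zeta(x)+o(s). \tag{A.6}$$
A constant portfolio that attains the supremum in (A.1) at $x$ gives "$\ge$".

For "$\le$", fix $\varepsilon>0$. Choose $\psi\in C^2$, constant outside a compact set, with $\psi\ge\zeta+\varepsilon$ everywhere and $\psi(x)\le\zeta(x)+2\varepsilon$. Outside that compact set, $\sup_\pi\mathcal L_1^\pi(f+s\psi)$ equals $\zeta$. On that set it converges uniformly to $\zeta$ as $s\downarrow0$, by (A.1) and the continuity of $h_1$ on $J$. So it is at most $\psi$ for all small $s$, and Itô's formula gives $g_s\le f+s\psi$. This proves (A.6).

*Step 3: contradiction.* Let $x_a<x_m<x_b$ be the points of $I_0$ at which $\rho_f$ equals $\rho_a$, $\rho_m$ and $\rho_b$. Put $I=[x_a,x_b]$ and
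$$\varphi_y(x)=e^{-\beta\kappa s}f(x+sy)+s^2.$$
For fixed $y$, (A.4) gives, uniformly on $I$,
$$\varphi_y=f+sf'\cdot\big(\kappa h_2(\rho_f)+y\big)+o(s).$$

Choose $y_1<c$ with $h_1(\rho_m)<\kappa h_2(\rho_m)+y_1$, and $y_0<y_1$ with $\kappa h_2(\rho_a)+y_0<0$. By (A.3) and (A.6), we can fix $s$ so small that:

- $\varphi_{y_0}<f\le g_s$ on $I$;
- $\varphi_{y_1}>g_s$ at $x_m$, and $\varphi_{y_1}<g_s$ at $x_a$ and $x_b$;
- $I+sy\subset I_0$ for all $y\in[y_0,y_1]$.

The function $\varphi_y$ is continuous and increasing in $y$. Hence, for some $y\in(y_0,y_1)$, we have $\varphi_y\le g_s$ on $I$, with equality at an interior point $x^*$.

Let $\pi\in K_2$ attain the supremum in (2.1) at $\rho_f(x^*+sy)$. By (A.4),
$$\mathcal L_2^\pi\varphi_y(x^*)=-\beta\big(\varphi_y(x^*)-s^2\big)>-\beta\varphi_y(x^*).$$
Start $X$ at $x^*$ and hold $\pi$. The probability that $X(t)\notin I$ is $o(t)$, and both $g_s$ and $\varphi_y$ are bounded. So (A.5) yields
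$$e^{-\beta t}\varphi_y(x^*)\ge\mathbb E[g_s(X(t))]\ge\varphi_y(x^*)+t\,\mathcal L_2^\pi\varphi_y(x^*)+o(t).$$
Letting $t\downarrow0$ gives $\mathcal L_2^\pi\varphi_y(x^*)\le-\beta\varphi_y(x^*)$, a contradiction. $\square$

**Proof of Theorem 4.4** Fix $f\in\mathcal C$. In the concave version, take $f\in\mathcal C_c$ and replace $h_i$ by $h_i^+$, using Lemma 3.3(iii). For $a\in[0,\infty)^n$ put
$$f_a^\uparrow=S[a_1h_1]\cdots S[a_nh_n]f,\qquad f_a^\downarrow=S[a_nh_n]\cdots S[a_1h_1]f.$$
Let $e_i$ be the $i$th unit vector. Repeated use of (4.3) and Lemma 3.2 gives, for $0\le\tau\le a_i$,
$$S[\tau h_i]\,f^\uparrow_{a-\tau e_i}\le f^\uparrow_a,\qquad S[\tau h_i]\,f^\downarrow_{a-\tau e_i}\ge f^\downarrow_a. \tag{A.7}$$

*Simple schedules.* Consider any simple schedule with values in $\{R_1,\dots,R_n\}$, whatever its occupation times. Define the remaining quotas by
$$a_i(t)=\big(T_i-\text{time spent in $R_i$ up to $t$}\big)^+.$$
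We say that a portfolio *respects the quotas* if it is zero whenever the quota of the current regime is zero.

On $(t_j,t_{j+1}]$, the index $i$ of the regime and the usable time $\tau=\min(t_{j+1}-t_j,\,a_i(t_j))$ are $\mathcal F_{t_j}$-measurable and take finitely many values. Moreover, $a(t_{j+1})=a(t_j)-\tau e_i$.

By Lemma 3.3(i) and (A.7), the sequence $f^\uparrow_{a(t_j)}(X(t_j))$ is a supermartingale for every portfolio that respects the quotas. Since $f\le f^\uparrow_a$, such a portfolio satisfies
$$\mathbb E[f(X(T))]\le\Phi^f_{\mathbf R^\uparrow}(v). \tag{A.8}$$
By Lemma 3.3(ii) and (A.7), for each $\varepsilon>0$ there is a portfolio that respects the quotas and satisfies
$$\mathbb E\big[f^\downarrow_{a(T)}(X(T))\big]\ge\Phi^f_{\mathbf R^\downarrow}(v)-\varepsilon. \tag{A.9}$$
If $\mathbf R$ itself is simple, then $a(T)=0$, and (A.9) proves (ii) in view of Lemma 3.4.

*General schedules.* Choose simple schedules $\mathbf R_k$ such that the Lebesgue measure $\Delta_k$ of $\{t\mid\mathbf R_k(t)\ne\mathbf R(t)\}$ tends to $0$ in probability. To obtain them, encode the regimes by unit vectors, approximate by simple processes in $L^2$ and round. Under $\mathbf R_k$, the time spent in regimes with zero quota is at most $\Delta_k$. So is each $a_i(T)$.

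For (i), let $\pi$ be a portfolio for $\mathbf R$. Set it to zero whenever $\mathbf R_k\ne\mathbf R$ or the current quota under $\mathbf R_k$ is zero. The result is a portfolio for $\mathbf R_k$ that respects the quotas, and its terminal log-wealth converges in probability to that of $\pi$. Hence (A.8) holds for $\pi$.

For (ii), let all $K_i$ be bounded, and let $\pi_k$ satisfy (A.9) for $\mathbf R_k$. Then $\pi_k\mathbf 1_{\{\mathbf R_k=\mathbf R\}}$ is a portfolio for $\mathbf R$. The $\pi_k$ are uniformly bounded, so the difference between the two terminal log-wealths tends to $0$ in probability. By boundedness of the $K_i$ and Lemma 3.3, also $f^\downarrow_a\to f$ uniformly as $a\to0$. Therefore $\Phi^f_{\mathbf R}(v)\ge\Phi^f_{\mathbf R^\downarrow}(v)-\varepsilon$.

In both cases Lemma 3.4 completes the proof. $\square$
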